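# THE INFLUENCE OF THE ACTIVE SET PARAMETER ON THE PRIMAL-DUAL ACTIVE SET ALGORITHM NEAR BANG-BANG CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bilateral control constraints, the iterates of the primal-dual active set algorithm depend on the parameter $\sigma$ used to predict the active sets. This dependence is analyzed for a planar Neumann boundary control problem with constant symmetric bounds and small control cost $\alpha$. The solution for $\alpha=0$ is assumed to be bang-bang with finitely many regular switching points, and the algorithm is run in function space from a nearby bang-bang control. While $\sigma=\alpha$ needs $O(\log\log(1/\alpha))$ iterations, values $r_0\alpha\le\sigma\ll\sqrt\alpha$, $r_0>1$, lead for an open cone of initial errors to a long phase of linear convergence with an explicit rate. For one switching point and $\alpha\le\sigma\le\alpha^\beta$, $\beta>1/3$, convergence is proved, and the iteration count is shown not to be monotone in $\sigma$. For a fixed start it rises to the order $\alpha^{-1/2}$, attained at a small multiple of $\sqrt\alpha$, and it falls to $O(\log(1/\alpha))$ beyond a large multiple of $\sqrt\alpha$.

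## 1. Introduction

This paper is concerned with the primal-dual active set algorithm of Hintermüller [5], applied to the problem

$$\text{minimize}\quad \frac12\int_\Omega (y-z_d)^2dx+\frac\alpha2\int_{\Gamma_1}u^2ds \tag{1.1a}$$

$$\text{subject to}\quad -\Delta y+cy=g\ \text{ in }\Omega,\qquad \frac{\partial y}{\partial n}=u\ \text{ on }\Gamma_1,\qquad y=0\ \text{ on }\Gamma_2, \tag{1.1b}$$

$$\text{and}\quad -1\le u\le 1\ \text{ a.e. on }\Gamma_1, \tag{1.1c}$$

where $\Omega\subset\mathbb R^2$ and $\Gamma_2=\partial\Omega\setminus\Gamma_1$. This is the model problem of [5] with $a=-1$, $b=1$ and $u_d=0$. Other constant symmetric bounds reduce to it by scaling.

The algorithm predicts the active sets by comparing $u+\lambda/\sigma$ with the bounds, where $\lambda$ is the multiplier and $\sigma>0$ is a parameter. If there is only one bound, $\sigma$ is immaterial after the first step [6]. With two bounds, it decides whether a point that leaves one bound is released or is placed on the opposite bound at once.

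The convergence theory of [5] requires $\alpha$ to be large and $\sigma>\alpha$. The tests in [5] also include a bang-bang control with one switching point and $\alpha=10^{-6}$. There, on a fixed mesh, two values of $\sigma$ about five orders of magnitude apart are reported to give the same iterates. We ask how the number of iterations depends on $\sigma$ when $\alpha$ is small and the algorithm is warm-started, as it would be inside an SQP method.

The algorithm goes back to [1]. Sufficient conditions for global convergence with two bounds are given in [5], [9], [10]. For $\sigma=\alpha$ it is a semismooth Newton method in function space [6], for which mesh independence results [7] and globalizations [8], [12] are available. For $\alpha=0$, local superlinear convergence of Newton's method at regular bang-bang solutions is proved in [13]. Growing iteration counts are known for obstacle problems under mesh refinement, where the active set is peeled off layer by layer [11]. For the double obstacle problem it is observed in [2] that the iterates depend on the parameter, and it is recommended to avoid direct transitions between the bounds. We are not aware of a result that quantifies the effect of $\sigma$ on the iteration count.

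Our results are local. They assume that the solution for $\alpha=0$ has $m$ regular switching points. First, for any $m$, we determine the rate and the length of a slow phase that occurs when $r=\sigma/\alpha$ is bounded away from $1$ and $\sigma\ll\sqrt\alpha$. For an open cone of initial errors, the error decays like $\theta^n$ with

$$\theta=\frac{\gamma(r-1)}{1+\gamma r}, \tag{1.2}$$

where $\gamma>0$ is the largest eigenvalue of an explicit $m\times m$ matrix.

Secondly, for $m=1$ and $\alpha\le\sigma\le\alpha^\beta$, $\beta>1/3$, we prove convergence and complement this lower bound by upper bounds. Table 1 shows the resulting number $N$ of iterations needed to obtain a pointwise accurate control. The order $\alpha^{-1/2}$ is the worst possible in this range of $\sigma$.

| $\sigma$ | $N$ as $\alpha\to0$ |
|---|---|
| $\alpha$ | $O(\log\log(1/\alpha))$ |
| $r\alpha$, $r>1$ fixed | $\sim\log(1/\alpha)/\log(1/\theta)$ |
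| $\alpha^\vartheta$, $\frac12<\vartheta<1$ | $\sim\frac{\gamma(2\vartheta-1)}{1+\gamma}\,\alpha^{\vartheta-1}\log(1/\alpha)$ |
| small multiple of $\sqrt\alpha$ | $\asymp\alpha^{-1/2}$ |
| $\alpha^\vartheta$, $\frac13<\vartheta<\frac12$ | $\le(2-2\vartheta+o(1))\log_2(1/\alpha)$ |

TABLE 1. *One switching point. The initial error is fixed, nonzero and sufficiently small, depending on $r$ or $\vartheta$.*

The first line is what one expects from [6] and [13], and it is included for comparison. The other lines are the contribution of this paper.

Section 2 collects the assumptions and notation. In §3 we recall the algorithm and reduce one iteration to a map on finitely many intervals. The slow phase is analyzed in §4, and the upper bounds for one switching point are proved in §5. Section 6 contains conclusions.

## 2. Preliminaries

We admit two geometries.

- (G1) $\Omega$ is a bounded domain with smooth boundary, $\Gamma_1$ is one component of $\partial\Omega$, and $\Gamma_2\ne\emptyset$.
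- (G2) $\Omega=(0,1)^2$ and $\Gamma_1=(0,1)\times\{0\}$, as in the tests of [5].

Let $0\le c\in L^\infty(\Omega)$, $g\in L^2(\Omega)$, and $z_d\in L^t(\Omega)$ for all $t<\infty$. Functions on $\Gamma_1$ are regarded as functions of arc length, with norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_{C^1}$. The norm of $L^2(\Omega)$ is $|\cdot|_\Omega$.

Let $\mathcal S:L^2(\Gamma_1)\to L^2(\Omega)$ be the linear part of the control-to-state map, and put $\mathcal K=\mathcal S^*\mathcal S$. We call $p=\mathcal S^*(z_d-y)$ the adjoint of the control with state $y$. It is the trace on $\Gamma_1$ of the usual adjoint state. The solution of (1.1) is characterized by $u^*=\Pi(p^*/\alpha)$, where $\Pi$ is the projection onto $[-1,1]$.

Let $\bar u$ solve (1.1) for $\alpha=0$, with state $\bar y$ and adjoint $\bar p$. The adjoint of any control $u$ is then

$$p=\bar p-\mathcal K(u-\bar u). \tag{2.1}$$

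**LEMMA 2.1.** *The operators $\mathcal S:L^1(\Gamma_1)\to L^2(\Omega)$ and $\mathcal S^*:L^2(\Omega)\to C(\overline\Gamma_1)$ are bounded. For every $\nu\in(0,1)$ we have $\bar p\in C^{1,\nu}(\overline\Gamma_1)$, and $\mathcal K$ has a symmetric kernel $k$ with*

$$\|k(\cdot,x)\|_{C^1}\le C,\qquad \|k(\cdot,x)-k(\cdot,x')\|_{C^1}\le C|x-x'|^\nu. \tag{2.2}$$

*For distinct points $x_i\in\Gamma_1$, the matrix $(k(x_i,x_j))$ is positive definite and has positive entries. In case (G2), $\bar p$ and $k(\cdot,x)$ vanish at the end points of $\Gamma_1$.*

*Proof.* See Appendix A. □

By symmetry, $k$ is Lipschitz continuous in both variables. The following assumption is in force throughout.

**(A)** *All zeros of $\bar p$ in $\overline\Gamma_1$ are simple, and $m\ge1$ of them lie in $\Gamma_1$.*

These $m$ zeros $\bar x_1,\dots,\bar x_m$ are the switching points of $\bar u=\operatorname{sign}\bar p$. We define

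$$s_i=|\bar p'(\bar x_i)|,\qquad D=\operatorname{diag}(s_i),\qquad K=(k(\bar x_i,\bar x_j)),\qquad G=2D^{-1}K.$$

We equip $\mathbb R^m$ with the Hilbert norm $|\xi|^2=\sum_i(s_i/s_1)\xi_i^2$, for which $G$ is self-adjoint and positive definite. By Perron's theorem, its largest eigenvalue $\gamma$ is simple and has a unit eigenvector $v$ with positive components.

In case (G2), every $m\ge1$ and every $\gamma>0$ occur. Indeed, let $\psi=\kappa\sin((m+1)\pi x_1)\cos(\pi x_2/2)$ with $\kappa>0$, and let $\bar y$ be the state of the control $\operatorname{sign}\psi|_{\Gamma_1}$. For $z_d=\bar y-\Delta\psi+c\psi$ this control is optimal for $\alpha=0$, with $\bar p=\psi|_{\Gamma_1}$, and $\gamma$ is proportional to $1/\kappa$.

Near $\bar x_i$ we use the signed arc length $t$ from $\bar x_i$, oriented so that $\bar p$ increases. We fix small disjoint intervals $U_i$, centered at $t=0$, on which $\bar p'\ge s_i/2$. By (A), there are $\epsilon_0,C_0>0$ such that every adjoint $p$ with $\|p-\bar p\|_{C^1}\le\epsilon_0$ has the following properties.

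- (P1) $p'\ge s_i/4$ on $U_i$.
- (P2) Outside the $U_i$, $p$ has the sign of $\bar p$ and $|p|\ge\operatorname{dist}(\cdot,\partial\Gamma_1)/C_0$. In case (G1) the distance is to be read as $1$.
- (P3) The set $\{|p|\le\epsilon_0\}$ is covered by at most $m+2$ intervals on which $|p'|\ge1/C_0$.

We fix $\nu\in(0,1)$ and always assume that $\alpha$ is sufficiently small. The constants in $C$, $O(\cdot)$ and $\asymp$ depend only on the problem for $\alpha=0$, on $\nu$, and on the numbers $r_0$ and $\beta$ fixed below. They do not depend on $\alpha$, $\sigma$, the starting point or the iteration level.

## 3. The algorithm

A partition $(\mathcal A_a,\mathcal I,\mathcal A_b)$ of $\Gamma_1$ determines a unique control $u$, with adjoint $p$, through

$$u=-1\text{ on }\mathcal A_a,\qquad u=1\text{ on }\mathcal A_b,\qquad \alpha u=p\text{ on }\mathcal I.$$

The corresponding multiplier is $\lambda=p-\alpha u$. Given the iterate of level $n$, Algorithm AS of [5] sets

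$$\mathcal A_a^{n+1}=\{u^n+\lambda^n/\sigma<-1\},\qquad \mathcal A_b^{n+1}=\{u^n+\lambda^n/\sigma>1\},$$

takes the complement as $\mathcal I^{n+1}$, and computes the iterate of this partition. If the algorithm stops, we continue the sequence as a constant one.

We assume $r=\sigma/\alpha\ge1$. Inserting $\lambda^n=p^n-\alpha u^n$ on each of the three sets gives

$$\begin{aligned}\mathcal A_a^{n+1}&=\{p^n<\alpha-2\sigma\}\cup(\{p^n<-\alpha\}\setminus\mathcal A_b^n),\\ \mathcal A_b^{n+1}&=\{p^n>2\sigma-\alpha\}\cup(\{p^n>\alpha\}\setminus\mathcal A_a^n).\end{aligned} \tag{3.1}$$

We call a partition *layered*, with centers $\xi\in\mathbb R^m$ and half-widths $h_i\ge0$, if the following holds up to null sets.

- In $U_i$, the inactive set is the *layer* $I_i=[\xi_i-h_i,\xi_i+h_i]$, with $\mathcal A_a$ to its left and $\mathcal A_b$ to its right.
- Outside the $U_i$, we have $\mathcal A_a\subset\{\bar p<0\}$ and $\mathcal A_b\subset\{\bar p>0\}$, and all inactive points lie within distance $C_0\alpha$ of $\partial\Gamma_1$.

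For such a partition we put

$$w_i=\frac{\alpha}{s_i},\qquad H=\max_ih_i,\qquad F=\max_i(|\xi_i|+h_i),\qquad \delta=(F+\alpha)^\nu+\frac{H^{2+\nu}}{\alpha}.$$

The algorithm is started from the layered partition with centers $\xi^0$ and $\mathcal I^0=\emptyset$. Thus $u^0$ is a bang-bang control with displaced switching points, and $e_0=|\xi^0|$ is the initial error. The iteration count is

$$N=\min\{n:\ \|u^j-u^*\|_\infty\le1\text{ for all }j\ge n\},$$

with $N=\infty$ if there is no such $n$.

The first lemma describes the solution of the linear system.

**LEMMA 3.1.** *Consider a layered partition with $h_i=\eta_iw_i$, where either all $\eta_i$ vanish, or $\frac12\le\eta_i\le2\eta_j$ for all $i,j$. Put $E=\operatorname{diag}(\eta_i)$ and $\eta=\max\{1,\eta_1,\dots,\eta_m\}$. If $\delta$ is sufficiently small, then*

$$\|p-\bar p\|_{C^1}\le C\delta,\qquad \|p-\bar p\|_\infty\le C(|\xi|+\delta\eta^2\alpha),\qquad \|u-\bar u\|_1\le C(|\xi|+\eta^2\alpha). \tag{3.2}$$

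*Moreover, $p$ has exactly one zero $\zeta_i=O(F+\alpha)$ in $U_i$, we have $\|(I+GE)^{-1}\|\le C/\eta$, and*

$$d:=\xi-\zeta=(I+GE)^{-1}(I+G)\xi+O\big(\delta(|\xi|/\eta+\eta\alpha)\big). \tag{3.3}$$

*Proof.* Let $\tilde u$ be the bang-bang control with switching points $\xi_i$. Put $\mu_i=\int_{I_i}u$ and $\Lambda=\|p'\|_\infty$. We decompose

$$u-\bar u=(\tilde u-\bar u)+\sum_{i=1}^m\frac{\mu_i}{2h_i}\chi_{I_i}+\sum_{i=0}^mf_i,$$

where the terms belonging to the layers are absent if $H=0$. For $i\ge1$, the function $f_i$ is supported in $I_i$ and has mean value zero. The function $f_0$ is supported within distance $C_0\alpha$ of $\partial\Gamma_1$.

On $\mathcal I$ we have $u=p/\alpha$, and $p$ vanishes on $\partial\Gamma_1$. Therefore

$$\|f_i\|_1\le C(1+\Lambda)H^2/\alpha\quad(i\ge1),\qquad \|f_0\|_1\le C(1+\Lambda)\alpha .$$

We now use the vanishing mean of $f_i$, the vanishing of $k$ on $\partial\Gamma_1$, and (2.2). For all $i\ge0$ this gives

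$$\|\mathcal Kf_i\|_\infty\le C(1+\Lambda)\eta^3\alpha^2,\qquad \|\mathcal Kf_i\|_{C^1}\le C(1+\Lambda)\delta .$$

Since $\int_{U_j}(\tilde u-\bar u)=-2\xi_j$, we infer from (2.1) that, uniformly on $\Gamma_1$,

$$p=\bar p-\sum_j(\mu_j-2\xi_j)\,k(\cdot,\bar x_j)+O\big(F(|\xi|+|\mu|)+(1+\Lambda)\eta^3\alpha^2\big), \tag{3.4}$$

$$\|p-\bar p\|_{C^1}\le C\big(|\xi|+|\mu|+(1+\Lambda)\delta\big). \tag{3.5}$$

(i) Suppose $H=0$. Then $\mu=0$, and (3.5) gives $\Lambda\le C$. Now (3.2) follows, and (3.4) yields $p(\bar x_i)=2(K\xi)_i+O(\delta(|\xi|+\alpha))$. By (P1), $p$ has a unique zero $\zeta_i=O(F+\alpha)$ in $U_i$, and $p'=s_i+O(\delta)$ between $0$ and $\zeta_i$. Hence $\zeta=-G\xi+O(\delta(|\xi|+\alpha))$, which is (3.3).

(ii) Suppose $H>0$, so that $h_i\asymp\eta\alpha$. The mean value of $p$ on $I_i$ is $s_i\mu_i/(2\eta_i)$, and that of $\bar p$ is $s_i\xi_i+O(F^{1+\nu})$. Averaging (3.4) over the layers gives

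$$\big(K+\tfrac12DE^{-1}\big)\mu=(D+2K)\xi+O\big(F^{1+\nu}+F|\mu|+(1+\Lambda)\eta^3\alpha^2\big). \tag{3.6}$$

Since $K$ is positive definite, the matrix on the left has a uniformly bounded inverse. This inverse equals $2E(I+GE)^{-1}D^{-1}$, which proves the bound for $(I+GE)^{-1}$.

Absorbing $F|\mu|$, we get $|\mu|\le C(F+(1+\Lambda)\eta^3\alpha^2)$, where $\eta^3\alpha^2\le C\delta$. Then (3.5) shows $\Lambda\le C+C(1+\Lambda)\delta$, and hence $\Lambda\le C$. Because $F\le C(|\xi|+\eta\alpha)$ and $\eta\alpha\le C\delta$, equation (3.6) becomes

$$\mu=2E(I+GE)^{-1}(I+G)\xi+O\big(\delta(|\xi|+\eta^2\alpha)\big). \tag{3.7}$$

In particular $|\mu|\le C(|\xi|+\delta\eta^2\alpha)$, and (3.2) follows.

The mean value of $p$ on $I_i$ is now seen to be $O(F)$. By (P1), $p$ has a unique zero $\zeta_i=O(F)$ in $U_i$. On $I_i$ we have $p(t)=s_i(t-\zeta_i)+O(\delta|t-\zeta_i|)$, and averaging yields

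$$\frac{\mu_i}{2\eta_i}=d_i+O\big(\delta(|d_i|+h_i)\big).$$

Together with (3.7), this proves (3.3). □

The second lemma describes the next partition, whose quantities are marked by a prime. We write $\operatorname{med}$ for the median of three numbers.

**LEMMA 3.2.** *Let the assumptions of Lemma 3.1 hold, and let $\sigma$ be sufficiently small. For $|\ell|\le2\sigma$, the equation $p=\ell$ has a unique solution $t_i(\ell)$ in $U_i$, and*

$$t_i(\ell)=\zeta_i+\big(1+O(\delta+|\ell|^\nu)\big)\,\ell/s_i. \tag{3.8}$$

*The next partition is layered, with layers $[L_i,R_i]$ given by*

$$L_i=\operatorname{med}\{t_i(\alpha-2\sigma),\ \xi_i+h_i,\ t_i(-\alpha)\},\qquad R_i=\operatorname{med}\{t_i(\alpha),\ \xi_i-h_i,\ t_i(2\sigma-\alpha)\}. \tag{3.9}$$

*In particular, $(1-C\delta)w_i\le h_i'\le C\sigma$.*

*Proof.* Existence of $t_i(\ell)$ and the bound $t_i(\ell)=O(F+\alpha+|\ell|)$ follow from (P1). Between $\zeta_i$ and $t_i(\ell)$ we therefore have $p'=s_i+O(\delta+|\ell|^\nu)$, which gives (3.8). Since $p$ increases on $U_i$, formula (3.9) is a restatement of (3.1).

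Outside the $U_i$, property (P2) shows that $p<0$ on $\mathcal A_a$ and $p>0$ on $\mathcal A_b$. There the new sets are thus $\{p<-\alpha\}$, $\{|p|\le\alpha\}$ and $\{p>\alpha\}$. By (P2) they have the required form. □

Two special cases of (3.9) will be used repeatedly.

- If $\sigma=\alpha$ or $|d_i|\le h_i$, the new layer is $[t_i(-\alpha),t_i(\alpha)]$. We call it *natural*. It satisfies $\eta_i'=1+O(\delta)$ and $\xi_i'=\zeta_i+O(\delta\alpha)$.
- If $|d_i|\ge h_i+8\sigma/s_i$, the new layer is $[t_i(-\alpha),t_i(2\sigma-\alpha)]$ for $d_i>0$, and $[t_i(\alpha-2\sigma),t_i(\alpha)]$ for $d_i<0$. We call it *full*. It satisfies $\eta_i'=r(1+O(\delta+\sigma^\nu))$ and $\xi_i'=\zeta_i+O(\sigma)$.

By (3.3), natural layers produce a Newton step for the switching points. Full layers replace the Jacobian $I+G$ by $I+rG$ and shorten the step to the order $|\xi|/r$. As long as this step is much longer than $\sigma$, the next layers are full again. This is the mechanism behind the slow phase.

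## 4. Convergence analysis

We begin with the final phase, in which $\sigma$ plays no role. The argument is the usual one for semismooth Newton methods, with attention paid to the dependence on $\alpha$.

**LEMMA 4.1.** *There is $\epsilon_1>0$ with the following property. Suppose that the partitions of levels $n-1$, $n$ and $n+1$ satisfy the assumptions of Lemma 3.1 with $\eta\le36$ and $|\xi|\le\epsilon_1\alpha$. Then $u^j\to u^*$ uniformly, $N\le n+1$, and $\|u^*-\bar u\|_1\le C\alpha$.*

*Proof.* At the three levels we have $\delta\le C\alpha^\nu$. Given a small $\epsilon>0$, by (3.2) we can choose $\epsilon_1$ such that $\|p^j-\bar p\|_\infty\le\epsilon\alpha$ and $\|p^j-\bar p\|_{C^1}\le\epsilon$ at these levels.

Put $\Delta_j=\|p^j-p^{j-1}\|_\infty$. By (3.1), $p^{j-1}<-\alpha$ on $\mathcal A_a^j$ and $p^{j-1}>\alpha$ on $\mathcal A_b^j$. If $\Delta_j\le\alpha$, then $p^j$ has the same signs on these sets. In that case (3.1) gives $\mathcal I^{j+1}=\{|p^j|\le\alpha\}$ and

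$$u^{j+1}=\Pi(p^j/\alpha)+\chi_{\mathcal I^{j+1}}(p^{j+1}-p^j)/\alpha. \tag{4.1}$$

Let $j\ge n+1$. Assume that $\Delta_{j-1},\Delta_j\le2\epsilon\alpha$ and $\|p^j-\bar p\|_{C^1}\le2\epsilon$, which is true for $j=n+1$. By (4.1) at the previous level, the residual $q=u^j-\Pi(p^j/\alpha)$ satisfies $|q|\le\Delta_j/\alpha$, and it vanishes outside $\{||p^j|-\alpha|\le\Delta_j\}$. Hence (P3) gives $\|q\|_1\le C\Delta_j^2/\alpha$.

For $f=y^j-y^{j+1}$ we have $p^{j+1}-p^j=\mathcal S^*f$ and, by (4.1),

$$f+\alpha^{-1}\mathcal S\chi_{\mathcal I^{j+1}}\mathcal S^*f=\mathcal Sq.$$

Testing with $f$ yields $|f|_\Omega\le C\|q\|_1$, and so $\Delta_{j+1}\le C\|q\|_1$. Since $\operatorname{meas}(\mathcal I^{j+1})\le C\alpha$, we also have $\|u^{j+1}-u^j\|_1\le C\|q\|_1$. Therefore, for small $\epsilon$,

$$\|p^{j+1}-p^j\|_{C^1}\le C\Delta_j^2/\alpha\le\Delta_j/4 .$$

The increments after level $n+1$ thus sum to at most $\epsilon\alpha$, and the assumption persists by induction.

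Consequently $p^j$ converges uniformly to some $p^\infty$, and $u^j$ converges uniformly to $\Pi(p^\infty/\alpha)$. The limit satisfies the optimality condition, so it is $u^*$. Moreover, $\|u^j-u^*\|_\infty\le3\epsilon$ for $j\ge n+1$. Finally, $\|p^*-\bar p\|_\infty\le\alpha$, so $u^*=\bar u$ outside the set $\{|\bar p|\le2\alpha\}$, whose measure is $O(\alpha)$. □

Next we record the reference case $\sigma=\alpha$. The regularization estimate contained in it is well known; see [14].

**PROPOSITION 4.2.** *If $\sigma=\alpha$ and $e_0$ is sufficiently small, then $u^n\to u^*$ uniformly and $N\le C\log\log(1/\alpha)$. Moreover, $\|u^*-\bar u\|_1\le C\alpha$.*

*Proof.* Put $q_n=|\xi^n|+\alpha$. All layers of level $n\ge1$ are natural. As long as the $q_n$ remain small, we therefore have $\delta_n\le Cq_n^\nu$ and $E_{n+1}=I+O(q_n^\nu)$. From (3.3) we obtain $q_1\le Cq_0$ and

$$|\xi^{n+1}|\le C(q_{n-1}+q_n)^\nu q_n\qquad(n\ge1).$$

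In particular $q_{n+1}\le q_n/2+\alpha$, so the $q_n$ do remain small.

The sums $Q_n=q_{n-1}+q_n$ satisfy $Q_{n+2}\le CQ_n^{1+\nu}+2\alpha$. After $O(\log\log(1/\alpha))$ steps we thus have $Q_n\le C\alpha$, and from then on $|\xi^{n+1}|\le C\alpha^{1+\nu}$. Lemma 4.1 completes the proof. □

We come to the main result of this section. The rate $\theta$ is defined in (1.2).

**THEOREM 4.3.** *Let $r_0>1$. There are constants $\rho,M,C>0$ and a nonempty open cone $\mathcal C\subset\mathbb R^m$, equal to $\mathbb R\setminus\{0\}$ if $m=1$, with the following property. Suppose that*

$$r\ge r_0,\qquad \xi^0\in\mathcal C,\qquad M\sigma^2/\alpha\le e_0\le\rho .$$

*Then there is an index $n_*$ with*

$$n_*\ge\frac rC,\qquad \left|n_*-\frac{\log(e_0\alpha/\sigma^2)}{\log(1/\theta)}\right|\le Cr, \tag{4.2}$$

*such that for $1\le n<n_*$,*

$$|y^n-y^*|_\Omega\asymp\|u^n-u^*\|_1\asymp e_0\theta^n, \tag{4.3}$$

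*and $|u^n|>2$ on all layers. In particular, $N\ge n_*$.*

*Proof.* (i) *The cone.* Let $\Theta=I-(I+rG)^{-1}(I+G)$. Each eigenvalue $\gamma_j$ of $G$ gives an eigenvalue $\theta_j=\gamma_j(r-1)/(1+\gamma_jr)$ of $\Theta$. The largest one is $\theta$, with eigenvector $v$. For $r\ge r_0$, direct computation shows

$$\theta\ge\frac1C,\qquad 1\le r(1-\theta_j)\le C,\qquad \theta-\theta_j\ge\frac1{Cr}\quad\text{if }\gamma_j\ne\gamma. \tag{4.4}$$

Write $\xi=\tau v+\xi_\perp$ with $\xi_\perp\perp v$, and put $\mathcal C_\kappa=\{\xi:|\xi_\perp|<\kappa|\tau|\}$. Since $v$ has positive components, we can fix $\kappa$ so small that, for $\xi\in\mathcal C_\kappa$, all components of $(I+G)\xi$ and of $r(I-\Theta)\xi$ have the sign of $\tau$ and modulus at least $|\tau|/C$. We take $\mathcal C=\mathcal C_{\kappa/2}$.

Below, a number $M_0$ is chosen large, $\rho$ is chosen small, and finally $M$ is chosen large.

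(ii) *The first step.* By (3.3), $d^0=(I+G)\xi^0+O(e_0^{1+\nu})$. As $e_0\ge M\sigma$, all layers of level $1$ are full, and

$$\xi^1=-G\xi^0+O(e_0^{1+\nu}+e_0/M).$$

Since $G$ maps $\mathcal C_{\kappa/2}$ into itself, we get $\xi^1\in\mathcal C_\kappa$. Moreover, $|\tau_1|\asymp e_0$, $|\tau_1|\ge M_0r^2\alpha$, and $\eta_i^1=r(1+O(|\tau_1|^\nu))$.

(iii) *The induction step.* Suppose that $n\ge1$ and

$$\xi^n\in\mathcal C_\kappa,\qquad M_0r^2\alpha\le|\tau_n|\le|\tau_1|,\qquad \eta_i^n=r\big(1+O(|\tau_n|^\nu)\big).$$

Then $\sigma\le\sigma^2/\alpha\le|\tau_n|$, and hence $\delta_n\le C|\tau_n|^\nu$. The inverses of $I+GE_n$ and $I+rG$ are $O(1/r)$, so they differ by $O(|\tau_n|^\nu/r)$. Since $r\alpha\le|\tau_n|/r$, formula (3.3) becomes

$$d^n=(I-\Theta)\xi^n+O(|\tau_n|^{1+\nu}/r). \tag{4.5}$$

Thus every $d_i^n$ has the sign of $\tau_n$, and $|d_i^n|\ge|\tau_n|/(Cr)\ge M_0\sigma/C$. For large $M_0$, all layers of level $n+1$ are full. Consequently $\eta_i^{n+1}=r(1+O(|\tau_n|^\nu))$ and

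$$\xi^{n+1}=\Theta\xi^n+O(\varepsilon_n|\tau_n|/r),\qquad \varepsilon_n=|\tau_n|^\nu+\frac{r^2\alpha}{|\tau_n|}.$$

Here $\varepsilon_n\le C\rho^\nu+1/M_0$ is as small as we wish. The spectral gap in (4.4) therefore gives $\xi^{n+1}\in\mathcal C_\kappa$. Furthermore,

$$\tau_{n+1}=\theta\tau_n\big(1+O(\varepsilon_n/r)\big),\qquad \frac{|\tau_n|}C\le|\tau_{n+1}|\le\Big(1-\frac1{2r}\Big)|\tau_n| . \tag{4.6}$$

The induction continues up to the first index $n_*$ with $|\tau_{n_*}|<M_0r^2\alpha$.

(iv) *The length of the phase.* By the geometric decay in (4.6), each of the two parts of $\varepsilon_n$ has sum $O(r)$ over $1\le n<n_*$. Hence $|\tau_n|\asymp e_0\theta^n$ for $1\le n\le n_*$. We also have $|\tau_{n_*}|\asymp M_0r^2\alpha$ and $\log(1/\theta)\asymp1/r$. This proves the second estimate in (4.2), with a constant independent of $M$. The first follows from it for large $M$.

(v) *The errors.* Let $1\le n<n_*$. By (3.2) and Proposition 4.2,

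$$|y^n-y^*|_\Omega\le C\|u^n-u^*\|_1\le C|\tau_n|.$$

Conversely, $p^n(\zeta_i^n)=0$ and (4.5) give

$$|\tau_n|\le C|\zeta^n|\le C\|p^n-\bar p\|_\infty\le C|y^n-\bar y|_\Omega .$$

Since $|y^*-\bar y|_\Omega\le C\alpha\le C|\tau_n|/M_0$, we obtain (4.3). Finally, on the $i$th layer $u^n=p^n/\alpha$ has the sign of $d_i^n$, and $|u^n|\ge s_i(|d_i^n|-h_i^n)/(4\alpha)>2$ for large $M_0$. □

**REMARK 4.4.** For $2\le n<n_*$, the vectors $d^{n-1}$ and $d^n$ have the same signs. Each layer of level $n$ has therefore just been released from one bound, and $u^n$ violates the opposite bound on it. So the layers lie in the set $\mathcal P^n$ of [5, (4.3)], which has no counterpart for unilateral constraints.

## 5. The case of one switching point

In this section $m=1$, so the geometry is (G2), and we drop the index $i$. We fix $\beta\in(\frac13,\frac12]$, choose $\nu$ with $\beta(2+\nu)>1$, and assume $\alpha\le\sigma\le\alpha^\beta$. Then

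$$\omega:=\sigma^\nu+\sigma^{2+\nu}/\alpha\le2\alpha^{\nu'},\qquad \nu'=\min\{\beta\nu,\ \beta(2+\nu)-1\}>0 .$$

Since $h\le C\sigma$ by Lemma 3.2, we have $\delta\le C(|\xi|^\nu+\omega)$ along the iteration. For $h\ge w/2$, formula (3.3) reads

$$|d-\hat d|\le C\delta(|\hat d|+h),\qquad \hat d=\frac{(1+\gamma)w}{w+\gamma h}\,\xi. \tag{5.1}$$

The quantity $F=|\xi|+h$ will serve as a merit function.

**LEMMA 5.1.** *If $e_0$ is sufficiently small, then all partitions are layered, $F_n\le C(e_0+\alpha)$, and $u^n\to u^*$ uniformly. Moreover,*

$$N\le n+C\sqrt{F_n/\alpha}\qquad\text{for every }n\ge1.$$

*Proof.* Lemmas 3.1 and 3.2 give $F_1\le C(e_0+\alpha)$. Consider a level $n\ge1$. As long as $F$ has remained small, (5.1) and Lemma 3.2 yield, with $\epsilon=1/200$,

$$|d-\hat d|\le\epsilon(|\hat d|+h),\qquad |t(\pm\alpha)-\zeta\mp w|\le\epsilon w,\qquad h\ge(1-\epsilon)w. \tag{5.2}$$

We shall see that $F'\le\max\{F,36w\}$, so that (5.2) holds at all levels $n\ge1$.

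By symmetry, let $\xi\ge0$. Then

$$\frac{w\xi}{\max\{w,h\}}\le\hat d\le\frac{\xi}{1-\epsilon},\qquad h+d\ge(1-\epsilon)(h+\hat d),\qquad \zeta\ge-3\epsilon F .$$

In particular $\zeta\le\xi+h$, so $L=t(-\alpha)$ by (3.9). Thus $F'=\max\{-L,R\}$, where

$$-L\le w+5\epsilon F,\qquad R\le\max\{\xi-d+(1+\epsilon)w,\ \xi-h\}. \tag{5.3}$$

(i) *Suppose $F\ge36w$.* We claim that $X:=h+\hat d\ge\sqrt{Fw}$. This is clear if $h\ge F/2$. Otherwise $\xi\ge F/2$, and $X\ge h+w\xi/(2h)\ge\sqrt{2w\xi}$.

In particular $X\ge6w$, and (5.3) gives $-L\le F/2$ and $F-R\ge\min\{X/2,2h\}$. Consequently,

$$F-F'\ge\min\{F-R,\ F/2\}\ge h/2. \tag{5.4}$$

On the other hand,

$$(F-R)+2h'=F-L\ge h+d\ge\tfrac12\sqrt{Fw}.$$

So either $F-F'\ge\frac14\sqrt{Fw}$, or $h'\ge\frac18\sqrt{Fw}$. In the second case we apply (5.4) at the next level. It follows that within two steps either $F$ falls below $36w$ or $\sqrt F$ decreases by at least $\sqrt w/32$. Hence $F\le36w$ is reached after at most $64\sqrt{F_n/w}+2$ steps.

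(ii) *Suppose $F\le36w$.* Now $\hat d\ge\xi/36$, so $\xi-d\le\frac{35}{36}\xi+\epsilon F$. Also $\xi-h-w\le\frac{35}{36}\xi$ and $\xi\le F-w+\epsilon w$. From (5.3) we obtain

$$F'-w\le\tfrac{35}{36}(F-w)_++180\,\epsilon w. \tag{5.5}$$

Thus $F'\le36w$ as well.

In this region $\delta\le C\alpha^\nu$. After one more step, (5.2) and (5.5) therefore hold with $\epsilon=C\alpha^\nu$. Since $|\xi|\le F-w+\epsilon w$, the assumptions of Lemma 4.1 are met after a bounded number of further steps. As $F_n\ge w/2$, this number is absorbed in $C\sqrt{F_n/\alpha}$. □

We can now prove the main result.

**THEOREM 5.2.** *Let $m=1$, $r_0>1$ and $\beta\in(\frac13,\frac12]$. There are constants $\rho,\alpha_0,M,C>0$ such that for $e_0\le\rho$, $\alpha\le\alpha_0$ and $\alpha\le\sigma\le\alpha^\beta$, the iterates $u^n$ converge uniformly to $u^*$ and the following holds.*

(a) *In all cases, $N\le C(1+\sqrt{e_0/\alpha})$.*

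(b) *If $r\ge r_0$ and $\sigma^2\le e_0\alpha/M$, then $N\ge r/C$ and*

$$\left|N-\frac{\log(e_0\alpha/\sigma^2)}{\log(1/\theta)}\right|\le Cr .$$

(c) *If $\sigma^2\ge Me_0\alpha$, then $N\le2\log_2r+C\log\log(1/\alpha)$.*

*Proof.* Convergence and (a) follow from Lemma 5.1 with $n=1$.

In (b), Theorem 4.3 gives $N\ge n_*$. Its proof also shows $F_{n_*}\le Cr^2\alpha$, so $N\le n_*+Cr$ by Lemma 5.1. Now (b) follows from (4.2).

We turn to (c). Let $M_1$ be a large number, to be fixed before $M$. If $e_0\le M_1w$, then (a) suffices. Otherwise Lemma 5.1 gives $|\xi^n|\le Ce_0\le C\sigma^2/(M\alpha)$ for all $n$.

(i) *Wide and narrow partitions.* Call a partition *wide* if $h\ge w/2$ and $h^2\ge C_1|\xi|w$, where $C_1=2(1+\gamma)/\gamma$. Then $|\hat d|\le h/2$, and hence $|d|\le h$. The next layer is therefore natural, and

$$h'=(1+O(\delta))w,\qquad |\xi'-\xi|\le C\big(w|\xi|/h+\delta h\big). \tag{5.6}$$

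In particular $|\xi'-\xi|\le C\sigma$, so $\delta\le C(|\xi'|^\nu+\omega)$. Thus there is a constant $C_2$ such that the successor of a wide partition is *narrow*, by which we mean that it satisfies $|h/w-1|\le C_2(|\xi|^\nu+\omega)$.

The partition of level $1$ is wide. Indeed, $|d^0|\ge e_0$ by (3.3), so (3.9) gives $2h^1\ge\min\{e_0,\sigma/s\}$. Since $|\xi^1|\le Ce_0$, the claim follows for large $M_1$ and $M$. Hence the partition of level $2$ is narrow.

(ii) *Two steps from a narrow partition.* Consider a narrow partition with $|\xi|\ge M_1w$, say $\xi>0$, and put $\varepsilon=\xi^\nu+\omega$. By (5.1), $\zeta=O(\varepsilon\xi)$. Hence

$$L=t(-\alpha)=O(\varepsilon\xi+w),\qquad R=\min\{\xi-h,\ t(2\sigma-\alpha)\}.$$

It follows that

$$2h'\ge\min\{\xi/2,\ \sigma/s\},\qquad |\xi'|\le h'+|L|\le\min\{\xi/2,\ C\sigma\}+C(\varepsilon\xi+w)\le\xi .$$

For large $M_1$ and $M$ the new partition is therefore wide, and the one after it is narrow.

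We apply (5.6) to the second step, using $|\xi'|\le h'+|L|$ and $w/2\le h'\le\xi$. This gives $|\xi''-\xi'|\le C(w+\varepsilon\xi)$. Altogether,

$$|\xi''|\le\min\{|\xi|/2,\ C\sigma\}+C(|\xi|^\nu+\omega)|\xi|+Cw, \tag{5.7}$$

with $C$ independent of $M_1$.

(iii) *Counting the steps.* We iterate (5.7) until $|\xi|<M_1w$. Before this happens we have $\omega\le C|\xi|^{\nu'}$, so $|\xi''|\le C\sigma+C|\xi|^{1+\nu'}$. After $O(\log\log(1/\alpha))$ double steps we thus have $|\xi|\le C\sigma$.

From then on, (5.7) yields $|\xi''|\le(\frac12+C\omega)|\xi|+Cw$. Since $\omega\log r\to0$ as $\alpha\to0$, at most $\log_2r+C$ further double steps lead to $|\xi|<M_1w$, provided that $M_1$ is large. At that level $F\le(M_1+2)w$, and Lemma 5.1 completes the proof. □

Table 1 follows from Proposition 4.2 and Theorem 5.2, because $\log(1/\theta)\sim(1+\gamma)/(\gamma r)$ as $r\to\infty$. Taking $\sigma^2=e_0\alpha/M$ in (b) and comparing with (a), we also obtain the worst case.

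**COROLLARY 5.3.** *In the setting of Theorem 5.2, fix $0<e_0\le\rho$. For all sufficiently small $\alpha$,*

$$\max_{\alpha\le\sigma\le\alpha^\beta}N\asymp\sqrt{e_0/\alpha}.$$

**REMARK 5.4.** By Lemmas 3.1 and 5.1, $p^n\le C(e_0+\alpha)$ on $\mathcal A_a^n$ and $p^n\ge-C(e_0+\alpha)$ on $\mathcal A_b^n$. Let $\sigma_1$ be a sufficiently large constant multiple of $e_0+\alpha$, and suppose that $\sigma_1\le\alpha^\beta$. For $\sigma=\sigma_1$, no point then passes directly from one bound to the other. By (3.1), the iterates are the same for all $\sigma\ge\sigma_1$. For such accurate starting points, the bound (c) thus holds for arbitrarily large $\sigma$, with $r$ replaced by $\sigma_1/\alpha$.

## 6. Conclusion

Near a regular bang-bang solution, $\sigma$ controls the width of the inactive layers, and these layers carry the derivative information of the method. The choice $\sigma=\alpha$ gives them the correct width. Moderately larger values make them too wide in a self-sustaining way. For one switching point this costs up to the order $\alpha^{-1/2}$ iterations, and still larger values break the mechanism and restore a logarithmic bound.

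The analysis concerns the function space algorithm in two dimensions with a warm start. It does not cover the initialization $u^0=b$ of [5] or meshes that fail to resolve the layers, so it does not conflict with the tests reported there. Upper bounds for several switching points with $\sigma>\alpha$ remain open, as does the range $\sigma\ge\alpha^{1/3}$ for a fixed starting point.

## Appendix A

*Proof of Lemma 2.1.* For $f\in L^2(\Omega)$, let $Pf$ be the weak solution of $-\Delta\psi+c\psi=f$ with $\partial\psi/\partial n=0$ on $\Gamma_1$ and $\psi=0$ on $\Gamma_2$. Then $\mathcal S^*f=(Pf)|_{\Gamma_1}$, and

$$\|Pf\|_{W^{2,t}(\Omega)}\le C_t\|f\|_{L^t(\Omega)},\qquad 1<t<\infty. \tag{A.1}$$

For $c=0$ in case (G1), this is the classical $L^t$ estimate [4, Chapter 2]. For $c=0$ in case (G2), we reflect evenly across $\Gamma_1$ and oddly across the other sides, and apply the Calderón–Zygmund estimate to the resulting periodic problem.

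For general $c$, we move $cPf$ to the right-hand side. This is justified because $P$ is bounded on $L^t(\Omega)$, for $t\ge2$ by the embedding of $H^1(\Omega)$ and for $t<2$ by duality.

Since $W^{2,t}(\Omega)\subset C(\overline\Omega)$ for all $t>1$, we have $Pf(x)=(\phi_x,f)_\Omega$ with functions $\phi_x$ that are bounded, uniformly in $x$, in every $L^t(\Omega)$ with $t<\infty$. Hence

$$\mathcal Su=\int_{\Gamma_1}\phi_x\,u(x)\,ds,\qquad k(x,x')=(\phi_x,\phi_{x'})_\Omega=(\mathcal S^*\phi_{x'})(x).$$

This proves the boundedness of $\mathcal S$ and $\mathcal S^*$. For $t=2/(2-\nu)$ we have $W^{2,t}(\Omega)\subset C^{0,\nu}(\overline\Omega)$, and duality gives

$$\|\phi_x-\phi_{x'}\|_{L^{2/\nu}(\Omega)}\le C|x-x'|^\nu .$$

For $t>2$, the operator $\mathcal S^*$ maps $L^t(\Omega)$ boundedly into $C^{1,1-2/t}(\overline\Gamma_1)$. This yields (2.2). It also gives the regularity of $\bar p$, because $\bar y=Pg+\mathcal S\bar u$ lies in every $L^t(\Omega)$. In case (G2), the end points of $\Gamma_1$ belong to $\Gamma_2$, where $Pf$ vanishes.

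Finally, $(\phi_x,-\Delta\psi+c\psi)_\Omega=\psi(x)$ for every smooth $\psi$ satisfying the boundary conditions. Such a $\psi$ can take prescribed values at distinct points $x_i\in\Gamma_1$. So the $\phi_{x_i}$ are linearly independent, and their Gram matrix is positive definite.

Taking $\psi$ with compact support shows that $-\Delta\phi_x+c\phi_x=0$ in $\Omega$. The weak maximum principle for $P$ gives $\phi_x\ge0$. By interior regularity and the strong maximum principle [3, Theorem 8.19], $\phi_x>0$ in $\Omega$ for $x\in\Gamma_1$. Hence $k(x_i,x_j)>0$. □
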